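\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bd}{\mathrm{blockdiag}}

\begin{document}

\title{Exact Step-Size Limits of Diffusion-Based LMS for Node-Specific
Parameter Estimation with Correlated Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean stability of the diffusion-based Least Mean Squares (LMS) algorithm for
node-specific parameter estimation is analyzed when the regressors of the global,
common and local parameters are correlated. If these regressors are independent,
the algorithm is known to be asymptotically unbiased over the step-size range of
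a stand-alone filter. Without this assumption, the range is shown to shrink by at
most the product of two factors. One measures the correlation, and the other the
imbalance among the Perron vectors of the combination matrices. The bound is
attained, and it yields the worst-case convergence rate in closed form at every
step-size. Moreover, a given network keeps the stand-alone range for all data if
and only if its Perron vectors are balanced. For prescribed covariance matrices,
the worst-case rate over all networks is characterized exactly by single-node
tests in weighted $\ell_p$ norms. Finally, an example shows that the uniform
combination rule can diverge for every common step-size although no correlation
coefficient exceeds $0.26$ in magnitude.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{iffusion} strategies have an attractive property when all nodes
estimate the same vector. If every stand-alone LMS filter is stable in the mean,
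then so is the network, whichever stochastic combination matrix is used
\cite{sayed,tu}. A node can therefore choose its step-size from its own data
statistics.

In Node-Specific Parameter Estimation (NSPE), each node estimates several blocks
of parameters, and each block is shared with a different subset of nodes.
Plata-Chaves, Bogdanovi\'c and Berberidis \cite{source} proposed a diffusion-based
algorithm for this problem, called D-NSPE, which uses one combination matrix per
block. By means of the block maximum norm of \cite{takahashi}, their Theorem~1
shows that D-NSPE is asymptotically unbiased for all row-stochastic combination
matrices if
\begin{equation}\label{eq:lms}
0<\mu_k<2/\lambda_{\max}(R_k)\qquad\text{for every node }k,
\end{equation}
where $\mu_k$ is the step-size and $R_k$ is the regressor covariance. The theorem
assumes that the regressors of different blocks are independent (Assumption A4 of
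\cite{source}). However, both the problem formulation and the simulations in
\cite{source} allow them to be correlated.

Several later works address overlapping interests. In \cite{unsupervised}, D-NSPE
is adapted to nodes that do not know which blocks their neighbors estimate, and in
\cite{group} the weights of each group of entries are learned online. In
\cite{latent}, Chen \emph{et al.} analyze one shared component together with
node-specific components, a setting that involves a single combination matrix.
The closest results for several coupled blocks are \cite{coupled} and
\cite{subspace}. In \cite{coupled}, Alghunaim and Sayed allow general stochastic
matrices, but they modify the adaptation step by means of the Perron vectors. In
\cite{subspace}, Nassif \emph{et al.} require the powers of the combination
operator to tend to an orthogonal projector, which here means doubly stochastic
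matrices. Both works cover general convex costs and prove mean-square stability
for sufficiently small step-sizes.

To our knowledge, it has not been determined what replaces \eqref{eq:lms} for
D-NSPE itself when the regressors are correlated and the matrices are only
row-stochastic. We show that it suffices to take
\begin{equation}\label{eq:main}
0<\mu_k<\frac{2}{\lambda_{\max}(R_k)}
-\frac{(\sqrt{\theta_k}-1)^2}{\sqrt{\theta_k}}\,\epsilon_k .
\end{equation}
Here $\epsilon_k$ is the distance from $R_k^{-1}$ to the block-diagonal matrices,
and $\theta_k$ is the ratio of the largest to the smallest Perron weight of node
$k$. The theorem of \cite{source} is the case $\epsilon_k=0$. We then prove three
converse results. First, \eqref{eq:main} is the exact stability range of an
explicit family of networks, which also attains the worst convergence rate at
every step-size. Second, we identify all the networks for which \eqref{eq:lms}
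remains valid under arbitrary correlation. Third, when the covariance matrices are
prescribed, we show that weighted $\ell_p$ norms give the exact worst-case rate.
The Euclidean and the block maximum norms alone do not.

Some of the tools have a long history. Norms weighted by a Perron vector are
standard for Markov chains, and the small step-size limit of our estimate is
Strang's condition for the positivity of a Jordan product \cite{strang}. Weighted
$\ell_p$ norms give sufficient conditions for diffusively coupled systems in
\cite{aminzare,jafarpour}. Our last theorem is an analogue of the norm formula for
the joint spectral radius \cite{rota}. Its proof starts from the duality between
stochastic matrices and convex functions \cite{blackwell,strassen}, and the role
of the exponent $p$ parallels its role in catalytic majorization \cite{aubrun}.

Section~\ref{sec:problem} states the NSPE problem, and Section~\ref{sec:alg}
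recalls the algorithm. Section~\ref{sec:analysis} derives the stability condition
and its converses. Section~\ref{sec:example} applies them to the uniform
combination rule, and Section~\ref{sec:concl} concludes. One longer proof is given
in the Appendix.

Random quantities are written in boldface. The symbols $(\cdot)^H$, $E$ and
$\rho(\cdot)$ denote conjugate transposition, expectation and spectral radius. An
unlabeled norm is the Euclidean norm of a vector or the spectral norm of a matrix,
and $\|x\|_D^2=x^HDx$. Inequalities between Hermitian matrices refer to the
semidefinite order, and $1_n$ is the all-ones vector of length $n$.

\section{Problem statement}\label{sec:problem}

Consider $N$ nodes, and let $\cN_k$ consist of node $k$ and its neighbors. There
are $J$ shared blocks of parameters $\varsigma_1^o,\ldots,\varsigma_J^o$. Block $j$
has length $m_j$ and is of interest to the nodes of a set $\cC_j$. It is global if
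$\cC_j$ contains every node, and common otherwise. We assume that the sets
$\cI_k=\{j:k\in\cC_j\}$ are nonempty. Node $k$ may also have a local block
$\xi_k^o$. At time $i$, it observes
\begin{equation}\label{eq:model}
\mathbf{d}_{k,i}=\mathbf{U}_{k,i}w_k^o+\mathbf{v}_{k,i},\qquad
w_k^o=\mathrm{col}\big\{\{\varsigma_j^o\}_{j\in\cI_k},\,\xi_k^o\big\},
\end{equation}
where $\mathbf{U}_{k,i}$ is a known regressor matrix and $\mathbf{v}_{k,i}$ is
noise. Its goal is to estimate $w_k^o$. For a vector $x_k$ partitioned like
$w_k^o$, we write $x_k^j$ for the part that corresponds to block $j$.

\section{A diffusion-based solution of the NSPE problem}\label{sec:alg}

For each $j$, let $C^j=[c^j_{k,\ell}]$ and $A^j=[a^j_{k,\ell}]$ be row-stochastic
matrices indexed by $\cC_j$, whose entries vanish for $\ell\notin\cN_k$. Starting
from deterministic guesses $q_{k,0}$, the general D-NSPE recursion of \cite{source}
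is
\begin{equation}\label{eq:alg}
\begin{aligned}
\phi_{k,i-1}^j&=\textstyle\sum_{\ell\in\cC_j}c^j_{k,\ell}\,q_{\ell,i-1}^j,
&&j\in\cI_k,\\
\psi_{k,i}&=\phi_{k,i-1}+\mu_kU_{k,i}^H\,(d_{k,i}-U_{k,i}\phi_{k,i-1}),\\
q_{k,i}^j&=\textstyle\sum_{\ell\in\cC_j}a^j_{k,\ell}\,\psi_{\ell,i}^j,
&&j\in\cI_k.
\end{aligned}
\end{equation}
Both combination steps leave the local blocks unchanged. The Adapt-then-Combine
(ATC) version has $C^j=I$, and the Combine-then-Adapt (CTA) version has $A^j=I$.
All the results below hold for both.

\section{Performance analysis}\label{sec:analysis}

We first reduce mean stability to a spectral radius and describe the relevant
features of the combination matrices. We then derive \eqref{eq:main} and the three
converse results.

\subsection{Assumptions}

\begin{itemize}
\item[A1)] The noise process has zero mean and is independent of the regressor
process.
\item[A2)] The collections $\{\mathbf{U}_{k,i}\}_{k=1}^N$ are independent over $i$,
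and $R_k=E\,\mathbf{U}_{k,i}^H\mathbf{U}_{k,i}>0$ does not depend on $i$.
\item[A3)] Each matrix $P^j=C^jA^j$ is irreducible.
\end{itemize}
No independence across blocks or across nodes is required. Assumption A3 says that
the estimates of block $j$ can travel between any two nodes of $\cC_j$.

\subsection{Network-wide recursion}

Stack the errors $w_k^o-\boldsymbol{q}_{k,i}$ into $\boldsymbol{\tilde q}_i$, and
let $\breve{\cC}$ and $\breve{\mathcal{A}}$ be the matrices of the two combination
steps. Define
\[
X_k=I-\mu_kR_k,\qquad \cX=\bd\{X_1,\ldots,X_N\},\qquad
\cP=\breve{\cC}\breve{\mathcal{A}}.
\]
The combination steps fix the true parameters. Under A1 and A2, the regressors at
time $i$ are independent of $\boldsymbol{\tilde q}_{i-1}$, and
$E\,\mathbf{U}_{k,i}^H\mathbf{v}_{k,i}=0$. Hence \eqref{eq:model} and
\eqref{eq:alg} give
\[
E\boldsymbol{\tilde q}_i=\breve{\mathcal{A}}\,\cX\,\breve{\cC}\;
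E\boldsymbol{\tilde q}_{i-1}.
\]
The matrix of this recursion has the same eigenvalues as $\cP\cX$. We call the
network \emph{mean stable} if $E\boldsymbol{\tilde q}_i\to0$ for all initial
guesses, which is equivalent to $\rho(\cP\cX)<1$. We say that it \emph{diverges} if
$\rho(\cP\cX)>1$. In that case the mean error grows exponentially for some initial
guess, and so does the mean-square error.

\subsection{Structure of the weighting matrices}\label{sec:weights}

The matrix $\cP$ applies $P^j$ to the copies of block $j$ and fixes the local
blocks. By A3, each $P^j$ has a positive Perron vector $\pi^j$, with
$(\pi^j)^TP^j=(\pi^j)^T$, which is unique up to scale. For any convex function $f$,
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_{k\in\cC_j}\pi_k^jf\big((\cP x)_k^j\big)
\le\sum_{k,\ell\in\cC_j}\pi_k^jP^j_{k,\ell}f(x_\ell^j)
=\sum_{\ell\in\cC_j}\pi_\ell^jf(x_\ell^j).
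\end{equation}
Fix the scales of the Perron vectors in any way, and define the \emph{imbalance}
of node $k$ as
\[
\theta_k=\max_{j\in\cI_k}\pi_k^j\Big/\min_{j\in\cI_k}\pi_k^j .
\]
Let $D_k$ be the diagonal matrix that equals $\pi_k^jI$ on block $j$ and
$(\min_{j\in\cI_k}\pi_k^j)I$ on the local block. Its condition number is
$\theta_k$. With $\mathcal{D}=\bd\{D_1,\ldots,D_N\}$ and $f=\|\cdot\|^2$,
inequality \eqref{eq:jensen} implies
\begin{equation}\label{eq:nonexp}
\|\cP x\|_{\mathcal{D}}\le\|x\|_{\mathcal{D}}.
\end{equation}

We call the network \emph{balanced} if the scales can be chosen so that every
$\theta_k$ equals one. Equivalently, $\pi_k^j=\alpha_jt_k$ for some positive
numbers $\alpha_j$ and $t_k$. To test this property, consider the bipartite graph
that joins node $k$ to block $j$ whenever $k\in\cC_j$. To a cycle
$j_1,k_1,\ldots,j_r,k_r,j_{r+1}=j_1$ through $r\ge2$ distinct blocks and $r$
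distinct nodes, assign
\begin{equation}\label{eq:cycle}
h=\prod_{n=1}^r\pi_{k_n}^{j_n}\big/\pi_{k_n}^{j_{n+1}}.
\end{equation}
A balanced network has $h=1$ on every cycle. Conversely, the equations
$\pi_k^j=\alpha_jt_k$ can always be solved along a spanning forest. Each remaining
edge closes a cycle, and its equation holds if $h=1$ on that cycle. Thus, the
network is balanced if and only if $h=1$ on every cycle.

Doubly stochastic matrices are balanced, and so is any network with one shared
block. The uniform rule used in \cite{source}, whose weights are
$1/|\cN_k\cap\cC_j|$, has $\pi_k^j=|\cN_k\cap\cC_j|$ on an undirected graph and
need not be balanced.

We will also use the following perturbation. If $\pi^j$ is a positive invariant
probability vector of a row-stochastic matrix $P^j$ and $0<\eta<1$, then
\begin{equation}\label{eq:perturb}
(1-\eta)P^j+\eta\,1_{|\cC_j|}(\pi^j)^T
\end{equation}
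is row-stochastic, has positive entries, and has Perron vector $\pi^j$.

\subsection{Mean stability}

By \eqref{eq:nonexp}, the network is mean stable if each $X_k$ is a strict
contraction for $\|\cdot\|_{D_k}$. This contraction property means that
\[
D_k-X_kD_kX_k=\mu_kR_k\big(D_kR_k^{-1}+R_k^{-1}D_k-\mu_kD_k\big)R_k>0 .
\]
For $\mu_k>0$, a congruence shows that it is equivalent to $\mu_k<\bar\mu_k$, where
\begin{equation}\label{eq:mubar}
\bar\mu_k=\lambda_{\min}\big(D_k^{1/2}R_k^{-1}D_k^{-1/2}
+D_k^{-1/2}R_k^{-1}D_k^{1/2}\big).
\end{equation}

Next, we separate the effect of the data from that of the network. Let
\[
\sigma(\theta)=\sqrt\theta+1/\sqrt\theta,\qquad
\epsilon_k=\min_B\|R_k^{-1}-B\|,
\]
where $B$ ranges over the matrices that are block diagonal for the partition of
$w_k^o$. Subtract a multiple of $I$ from $\frac12\log D_k$ to obtain a matrix
$\Lambda$ with $\|\Lambda\|=\frac14\log\theta_k$. The linear map
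$\mathcal{L}(W)=\Lambda W-W\Lambda$ satisfies
\[
\|\mathcal{L}(W)\|\le\tfrac12\log\theta_k\,\|W\|,\qquad
e^{\pm\mathcal{L}}(W)=D_k^{\pm1/2}WD_k^{\mp1/2}.
\]
It vanishes on every block-diagonal $B$, because $\Lambda$ is a multiple of the
identity on each block. The matrix in \eqref{eq:mubar} therefore equals
\[
2R_k^{-1}+2\sum_{n\ge1}\frac{\mathcal{L}^{2n}(R_k^{-1}-B)}{(2n)!}.
\]
For the minimizing $B$, the norm of the second term is at most
$[2\cosh(\frac12\log\theta_k)-2]\,\epsilon_k=[\sigma(\theta_k)-2]\,\epsilon_k$.
Since $\sigma(\theta)-2=(\sqrt\theta-1)^2/\sqrt\theta$, we have proved the
following theorem.

\begin{theorem}\label{th:1}
Under A1--A3, D-NSPE is mean stable if $0<\mu_k<\bar\mu_k$ at every node. Moreover,
\[
\bar\mu_k\ge\frac{2}{\lambda_{\max}(R_k)}
-\frac{(\sqrt{\theta_k}-1)^2}{\sqrt{\theta_k}}\,\epsilon_k .
\]
In particular, under \eqref{eq:main} the estimates of all global, common and local
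parameters are asymptotically unbiased for any initial conditions.
\end{theorem}

\emph{Remark 1:} Under Assumption A4 of \cite{source}, $R_k$ is block diagonal, so
$\epsilon_k=0$ and we recover \eqref{eq:lms}. In this case $X_k$ commutes with
$D_k$, and \eqref{eq:nonexp} gives $\rho(\cP\cX)\le\max_k\|X_k\|$. This bound
extends to reducible $P^j$ by continuity, so A3 is not needed to recover the
theorem of \cite{source}.

\subsection{Worst-case convergence rate}

Fix $0<\nu\le\delta$, $\theta\ge1$ and $\mu>0$. Consider all networks, of any size
and with any blocks, that satisfy A1--A3 and
\begin{equation}\label{eq:class}
\nu I\le R_k\le\delta I,\qquad\theta_k\le\theta,\qquad\mu_k=\mu
\qquad\text{for all }k.
\end{equation}
The eigenvalues of $X_k$ lie in $[b-s,b+s]$, where
\[
b=1-\mu(\delta+\nu)/2,\qquad s=\mu(\delta-\nu)/2 .
\]
Write $\sigma=\sigma(\theta)$ and $\chi(z)=z^2-\sigma sz+s^2-b^2$. The largest root
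of $\chi$ is
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\theta+1}{2\sqrt\theta}\,s
+\sqrt{b^2+\frac{(\theta-1)^2}{4\theta}\,s^2}\;\ge\;s+|b| .
\end{equation}
Using $b^2-s^2=(1-\mu\nu)(1-\mu\delta)$, we also find
\begin{equation}\label{eq:mustar}
\chi(1)=\mu\nu\delta\,(\mu^\star-\mu),\qquad
\mu^\star=\frac2\delta-\frac{(\sqrt\theta-1)^2}{2\sqrt\theta}
\Big(\frac1\nu-\frac1\delta\Big).
\end{equation}

Taking $B=\frac12(1/\nu+1/\delta)I$ shows that
$\epsilon_k\le\frac12(1/\nu-1/\delta)$. Hence, by Theorem~\ref{th:1}, $\chi(1)>0$
implies $\rho(\cP\cX)<1$. Now let $z>\Gamma$. By \eqref{eq:Gamma}, the matrices
$R_k'=I-X_k/z$ are positive definite. With unit step-size, they define a problem of
the form \eqref{eq:class} in which $(b,s)$ is replaced by $(b/z,s/z)$. Its
polynomial takes the value $\chi(z)/z^2>0$ at one, so $\rho(\cP\cX/z)<1$. It follows
that $\rho(\cP\cX)\le\Gamma$.

To attain this bound, let $\theta=n_2/n_1$ be rational. Take a complete graph on
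$N=n_1+n_2$ nodes, and $N$ scalar blocks that are of interest to every node. Call
the pair $(k,j)$ \emph{heavy} if $(k-j)\bmod N<n_1$, and \emph{light} otherwise.
Each node and each block belongs to $n_1$ heavy pairs and $n_2$ light pairs. In
$P^j$, let each heavy node take the average of the light nodes, and each light node
the average of the heavy nodes. This matrix is irreducible. Its Perron vector
equals $\theta$ on heavy nodes and $1$ on light nodes, so $\theta_k=\theta$.

Let $e_k$ and $e_k'$ be the indicator vectors of the heavy and of the light blocks
of node $k$, scaled to unit norm. Set
\[
R_k=\frac{\delta+\nu}{2}\,I-\frac{\delta-\nu}{2}\,
\big(e_ke_k'^{\,T}+e_k'e_k^T\big).
\]
The extreme eigenvalues of $R_k$ are $\nu$ and $\delta$. Consider a network vector
that equals $x$ on all heavy pairs and $y$ on all light pairs. The matrix $\cX$
replaces these values by $bx+s\sqrt\theta\,y$ and $by+sx/\sqrt\theta$, and $\cP$
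then exchanges them. Thus, $\cP\cX$ acts on $(x,y)$ as
\[
\begin{bmatrix}s/\sqrt\theta&b\\ b&s\sqrt\theta\end{bmatrix},
\]
whose characteristic polynomial is $\chi$. Therefore $\rho(\cP\cX)=\Gamma$. An
irrational $\theta$ can be approached by rationals from below. Finally, if
$\mu>\mu^\star$, then $\chi(1)<0$ and hence $\Gamma>1$. We collect these facts as
follows.

\begin{theorem}\label{th:2}
For every $\mu>0$, the supremum of $\rho(\cP\cX)$ over the class \eqref{eq:class}
equals $\Gamma$. It is attained when $\theta$ is rational. Every network of the
class is mean stable if $\mu<\mu^\star$, and some network of the class diverges if
$\mu>\mu^\star$. In particular, no step-size is safe for the whole class when
$(\sqrt{\delta/\nu}-1)(\sqrt\theta-1)>2$.
\end{theorem}

\emph{Remark 2:} In the extremal network,
$e_k^T(R_k^{-1}-B)e_k'=\frac12(1/\nu-1/\delta)$ for every diagonal $B$, so
$\epsilon_k=\frac12(1/\nu-1/\delta)$. With a common step-size, this network is mean
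stable exactly when \eqref{eq:main} holds. Consequently, \eqref{eq:main} cannot be
enlarged for any values of $\lambda_{\max}(R_k)$ and $\epsilon_k$ and any rational
$\theta_k$. By \eqref{eq:perturb}, the supremum in Theorem~\ref{th:2} does not
change if all entries of the $P^j$ must be positive.

\subsection{Networks that keep the stand-alone range}

By Theorem~\ref{th:1}, a balanced network is mean stable under \eqref{eq:lms}. We
now show that every unbalanced network fails for suitable data.

Take a cycle with $h\ne1$ in \eqref{eq:cycle}, and choose $\beta$ strictly between
$1$ and $h$. Put $\beta_1=\cdots=\beta_{r-1}=1$ and $\beta_r=\beta$. Let $g_n$ be the
network vector with two nonzero entries, both at node $k_n$: the entry $1$ in the
first coordinate of block $j_n$, and the entry $-\beta_n$ in the first coordinate of
block $j_{n+1}$. With $G=[g_1\cdots g_r]$ and $\eta>0$, define positive definite
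covariances by
\[
\cR=\bd\{R_1,\ldots,R_N\}=GG^T+\eta I .
\]
The first coordinates of the blocks $j_1,\ldots,j_r$, taken at all the nodes that
hold them, span a subspace that is invariant under $\cP$ and $\cR$. We restrict all
matrices to this subspace and order its coordinates by blocks. Scale the Perron
vectors to have unit sum, and let
\[
H=\bd\{1_{|\cC_{j_n}|}\}_{n=1}^r,\qquad\Pi=\bd\{\pi^{j_n}\}_{n=1}^r .
\]
Then $\cP H=H$, $\Pi^T\cP=\Pi^T$ and $\Pi^TH=I$. The nonzero entries of $G^TH$ and
$G^T\Pi$ are in the positions $(n,n)$ and $(n,n+1)$, read cyclically. Hence
\begin{equation}\label{eq:dets}
\det(G^TH)=1-\beta,\qquad
\det(G^T\Pi)=(h-\beta)\prod_{n=1}^r\pi_{k_n}^{j_{n+1}},
\end{equation}
and these two numbers have opposite signs.

For a common step-size $\mu$, consider the polynomial
\[
\Delta(\mu,\eta)=\det(I-\cP\cX)=\det(I-\cP+\mu\cP\cR).
\]
Complete the columns of $H$ with a basis of $\ker\Pi^T$. In this basis,
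$I-\cP=\bd\{0,L\}$, and the upper left block of $\cP\cR$ is $\Pi^T\cR H$. By A3, the
eigenvalues of the real matrix $L$ have the form $1-\zeta$ with $|\zeta|\le1$ and
$\zeta\ne1$, so $\det L>0$. Extracting the factor $\mu$ from each of the first $r$
rows gives $\Delta=\mu^rQ(\mu,\eta)$, where $Q$ is a polynomial. By \eqref{eq:dets},
\[
Q(0,0)=\det(\Pi^TG)\det(G^TH)\det L<0 .
\]

For $\eta=0$, the matrix $\cP\cR$ has rank at most $r$, so $\Delta(\mu,0)$ has degree
at most $r$ in $\mu$. Therefore $Q(\mu,0)=Q(0,0)$ for all $\mu$. By uniform
continuity, there is an $\eta>0$ such that $Q(\mu,\eta)<0$ for all $\mu\in[0,1]$.
For $0<\mu\le1$, the characteristic polynomial of $\cP\cX$ is then negative at one,
so it has a real root larger than one. Since $\lambda_{\max}(R_{k_1})>2$, these
values of $\mu$ include every common step-size allowed by \eqref{eq:lms}. This
proves the next theorem.

\begin{theorem}\label{th:3}
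Fix the blocks, the sets $\cC_j$ and combination matrices that satisfy A3.
Condition \eqref{eq:lms} ensures mean stability for all data satisfying A1--A2 if
and only if the network is balanced. If it is not balanced, there is one choice of
positive definite covariances for which D-NSPE diverges at every common step-size
allowed by \eqref{eq:lms}.
\end{theorem}

\subsection{Prescribed covariance matrices}

Theorem~\ref{th:2} uses only bounds on the eigenvalues and on the imbalance. We now
determine the worst case when the blocks, the covariances, the step-sizes and the
ratios of the Perron weights at a node are all prescribed. We work with real
matrices, which covers complex data after separating real and imaginary parts.
Local blocks are postponed to Remark~4.

Let $V=\prod_{j=1}^J\mathbb{R}^{m_j}$. A \emph{type} $(\cI,\omega,X)$ consists of a
nonempty set of blocks $\cI$, weights $\{\omega_j\}_{j\in\cI}$, and a square matrix
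$X$ acting on these blocks. We extend $X$ by zeros to $V$, and we do not need it to
be symmetric. Let $\cF$ be a nonempty family of types whose matrices are bounded
and whose weights lie in $[1,\theta]$ for some finite $\theta$. A network is
\emph{built from} $\cF$ if each node $k$ has a type in $\cF$ and a number $t_k>0$
such that
\[
\cI_k=\cI,\qquad X_k=X,\qquad\pi_k^j=t_k\omega_j\quad(j\in\cI).
\]
Its size, topology and combination weights are otherwise arbitrary, and it need not
use all types or all blocks.

We call $\cF$ \emph{fully coupled} if $\{0\}$ and $V$ are the only subspaces of the
form $\prod_jW_j$ that are invariant under all its matrices. For scalar blocks and
$X=I-\mu R$, this says that the nonzero cross-correlations connect all the blocks.

Define $\gamma(\cF)$ as the infimum of the numbers $\lambda>0$ for which there are
an exponent $p\in[1,\infty)$ and norms $\|\cdot\|_{(j)}$ on $\mathbb{R}^{m_j}$ such
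that
\begin{equation}\label{eq:lp}
\sum_{j\in\cI}\omega_j\|(Xx)^j\|_{(j)}^p\le
\lambda^p\sum_{j\in\cI}\omega_j\|x^j\|_{(j)}^p
\qquad\text{for all }(\cI,\omega,X)\in\cF,\ x\in V.
\end{equation}
Each of these inequalities involves a single node. If they hold, equip a network
built from $\cF$ with the norm
\[
\Big(\sum_k\sum_{j\in\cI_k}\pi_k^j\|x_k^j\|_{(j)}^p\Big)^{1/p}.
\]
The induced norm of $\cX$ is at most $\lambda$, and that of $\cP$ is at most one by
\eqref{eq:jensen}. Hence $\rho(\cP\cX)\le\gamma(\cF)$.

Conversely, let $\cF$ be fully coupled. The Appendix shows that every
$\lambda\in(0,\gamma(\cF))$ is an eigenvalue of $\cP\cX$ for some finite network
built from $\cF$, whose matrices $P^j$ have the required positive invariant vectors
but may be reducible. The perturbation \eqref{eq:perturb} restores A3 and changes
the eigenvalues arbitrarily little. We thus arrive at the last theorem.

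\begin{theorem}\label{th:4}
If $\cF$ is fully coupled, the supremum of $\rho(\cP\cX)$ over all networks that are
built from $\cF$ and satisfy A3 equals $\gamma(\cF)$. All these networks are mean
stable if $\gamma(\cF)<1$, and some diverge if $\gamma(\cF)>1$.
\end{theorem}

\emph{Remark 3:} Theorem~\ref{th:1} uses $p=2$, and the norm used in \cite{source}
arises as $p\to\infty$. Other exponents can be necessary. Take two scalar blocks,
the weights $(2,1)$ and $(1,2)$, and all symmetric $X$ with $\|X\|\le s$. For $p=2$
and any block norms, one of the two weightings has ratio at least two, so $s$ times
the exchange of coordinates has gain at least $\sqrt2\,s$. The unit ball of a block
maximum norm is a rectangle. A reflection maps its corner onto its shorter axis,
which again gives a gain of at least $\sqrt2\,s$. For $p=4$ and $y=Xx$, however, the
Cauchy--Schwarz inequality gives
\[
2y_1^4+y_2^4\le2s^4(x_1^2+x_2^2)^2\le3s^4(2x_1^4+x_2^4),
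\]
and likewise for the other weights. Hence $\gamma(\cF)\le3^{1/4}s$. At $s=3/4$, all
these networks are mean stable although both of the usual tests fail.

\emph{Remark 4:} The two restrictions in Theorem~\ref{th:4} can be handled by
reduction. First, let $W=\prod_jW_j$ be an invariant subspace. Bases adapted to the
$W_j$ make $\cP\cX$ block triangular in every network, because $\cP$ treats all
coordinates of a block alike. The diagonal parts are built from the matrices induced
on $W$ and on $V/W$, where blocks of length zero are allowed. Repeating this step
gives finitely many fully coupled families. The worst-case rate is the largest of
their values of $\gamma$.

Second, consider finitely many types that have local blocks and satisfy
\eqref{eq:lms}. Partition each $X$ into its shared part $s$ and its local part $l$.
For complex $z$ with $|z|\ge1$, the local coordinates can be eliminated from
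$\cP\cX x=zx$. Thus, $z$ is an eigenvalue if and only if $1$ is an eigenvalue of the
same network with the matrices
\[
z^{-1}\big[X_{ss}+X_{sl}(zI-X_{ll})^{-1}X_{ls}\big].
\]
Let $\gamma_z$ be the worst-case rate of this reduced family. All networks are mean
stable if $\gamma_z<1$ whenever $|z|\ge1$. If $\gamma_z>1$ for some $|z|>1$, then the
Appendix with $\lambda=1$, followed by \eqref{eq:perturb}, yields a divergent
network.

\section{Illustrative application}\label{sec:example}

Suppose that each node $j$ monitors a scalar quantity $\varsigma_j^o$ that also
affects its neighbors, so that $\cC_j=\cN_j$. This pattern of interests occurs in
power system state estimation \cite{coupled}. Let the graph be connected,
$9$-regular and free of triangles, such as the complete bipartite graph on $9+9$
nodes. Run ATC or CTA D-NSPE with the uniform rule and a common step-size. Then
$\pi_k^j$ equals $10$ for $k=j$ and $2$ otherwise, so $\theta_k=5$.

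At node $k$, let the ten regressors have unit variance. The regressor of
$\varsigma_k^o$ has correlation $-\varrho$ with each of the other nine, which are
mutually uncorrelated. For $0<\varrho<1/3$, the extreme eigenvalues of $R_k$ are
$1\pm3\varrho>0$. Theorem~\ref{th:2} guarantees mean stability for
\[
0<\mu<\frac{2-18\varrho/\sqrt5}{1-9\varrho^2}.
\]
This range is nonempty for $\varrho<\sqrt5/9\approx0.248$.

On the other hand, consider the network vectors that take one value on the pairs
$(j,j)$ and another value on all remaining pairs. On them, $\cP$ and $\cR$ act as
\[
P_0=\begin{bmatrix}1/10&9/10\\1/2&1/2\end{bmatrix},\qquad
R_0=\begin{bmatrix}1&-9\varrho\\-\varrho&1\end{bmatrix}.
\]
A direct computation gives
\[
\det\big(I-P_0(I-\mu R_0)\big)
=\tfrac15\,\mu\,\big[7-27\varrho-2\mu(1-9\varrho^2)\big].
\]
For $7/27\le\varrho<1/3$, where $7/27\approx0.259$, this determinant is negative for
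all $\mu>0$. The algorithm then diverges at every common step-size. Thus, the
worst-case bound is close to the true threshold even for this standard rule. With
irreducible doubly stochastic weights on the same graph, Theorem~\ref{th:3} gives
mean stability for all $0<\varrho<1/3$ and $0<\mu<2/(1+3\varrho)$.

\section{Conclusions and future work}\label{sec:concl}

We have extended the mean stability theorem for D-NSPE to regressors that are
correlated across blocks. The loss in step-size is governed by the correlation and
by the imbalance of the Perron vectors, and the resulting bound is exact in the
worst case. The balanced networks are precisely those that never suffer a loss. For
prescribed data statistics, weighted $\ell_p$ norms determine the worst-case rate.
Like the analysis in \cite{source}, ours assumes static weights and temporally
independent regressors. Adaptive weights and exact mean-square limits remain to be
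studied.

\appendices
\section{}

Here we prove the converse part of Theorem~\ref{th:4}. Let $\cF$ be fully coupled,
fix $0<\lambda<\gamma(\cF)$, and write $Y=X/\lambda$ for each type. Suppose that
$\lambda$ is not an eigenvalue of $\cP\cX$ for any network built from $\cF$, even if
reducible $P^j$ are allowed. We will construct an exponent and norms that satisfy
\eqref{eq:lp}, which contradicts $\lambda<\gamma(\cF)$.

We use two classical results. Gordan's alternative states that if $Bu=0$ has no
nonzero entrywise nonnegative solution, then some linear combination of the rows of
the real matrix $B$ is entrywise positive. Tychonoff's fixed-point theorem states
that a continuous map of a nonempty compact convex subset of a Hausdorff locally
convex space into itself has a fixed point.

\subsection{Convex functions for finitely many tests}

Take finitely many types $(\cI_k,\omega_k,X_k)$, with repetitions allowed, and
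nonzero vectors $x_k$ supported on $\cI_k$. Put $y_k=Y_kx_k$ and
$\cC_j=\{k:j\in\cI_k\}$. For each $j$ and $k\in\cC_j$, consider the equations
\begin{equation}\label{eq:flow}
t_k\omega_{k,j}-\sum_{\ell\in\cC_j}T^j_{k,\ell}=0,\qquad
\sum_{\ell\in\cC_j}T^j_{\ell,k}-t_k\omega_{k,j}=0,\qquad
t_k\omega_{k,j}x_k^j-\sum_{\ell\in\cC_j}T^j_{k,\ell}\,y_\ell^j=0
\end{equation}
in the unknowns $t_k\ge0$ and $T^j_{k,\ell}\ge0$.

Suppose that there is a nonzero solution. If $t_k=0$, then row $k$ and column $k$ of
each $T^j$ vanish. We may therefore discard these indices, and at least one index
remains. Set $P^j_{k,\ell}=T^j_{k,\ell}/(t_k\omega_{k,j})$. The three equations say
that $P^j$ is row-stochastic, that $(t_k\omega_{k,j})_k$ is invariant for it, and
that $\cP\cX x=\lambda x$. This has been excluded.

Hence Gordan's alternative provides multipliers $\alpha_k^j,\beta_k^j\in\mathbb{R}$
and $g_k^j\in\mathbb{R}^{m_j}$ for the three equations in \eqref{eq:flow}. The
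positivity of the coefficients of $T^j_{k,\ell}$ and of $t_k$ reads
\[
\beta_\ell^j>\alpha_k^j+(g_k^j)^Ty_\ell^j,\qquad
\sum_{j\in\cI_k}\omega_{k,j}\big[\alpha_k^j+(g_k^j)^Tx_k^j-\beta_k^j\big]>0 .
\]
Define $f_j(u)=\max_{k\in\cC_j}[\alpha_k^j+(g_k^j)^Tu]$, with $f_j=0$ if $\cC_j$ is
empty. These functions are convex, and for every $k$,
\begin{equation}\label{eq:strict}
\sum_{j\in\cI_k}\omega_{k,j}f_j(y_k^j)
<\sum_{j\in\cI_k}\omega_{k,j}\beta_k^j
<\sum_{j\in\cI_k}\omega_{k,j}f_j(x_k^j).
\end{equation}
We may assume that the list contains $-x_k$ along with $x_k$, with the same type.
Replacing $f_j(u)$ by $f_j(u)+f_j(-u)-2f_j(0)$ then preserves the strict inequality
between the outer terms of \eqref{eq:strict}. The new functions are even and convex
and vanish at zero, so they are nonnegative.

\subsection{Passing to all tests}

Fix a nonzero $x_0$ supported on the blocks of some type. For a tuple
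$f=(f_1,\ldots,f_J)$, write $F(x)=\sum_jf_j(x^j)$. Let $\cK$ be the set of tuples of
even convex functions $f_j:\mathbb{R}^{m_j}\to[0,\infty]$ such that $f_j(0)=0$,
$F(x_0)=1$ and
\begin{equation}\label{eq:K}
\sum_{j\in\cI}\omega_jf_j\big((Yx)^j\big)\le\sum_{j\in\cI}\omega_jf_j(x^j)
\qquad\text{for all types and all }x\in V.
\end{equation}
Each of these conditions is closed under pointwise convergence, and the space of all
$[0,\infty]$-valued tuples is compact in that topology. An instance of \eqref{eq:K}
involves only the blocks of $x$ in $\cI$, and it is trivial if they vanish. The
previous step therefore satisfies any finite number of instances. If $x_0$ is
included among the tests, then \eqref{eq:strict} gives $F(x_0)>0$, so we can
normalize. By the finite intersection property, $\cK$ is nonempty. It is also
compact and convex.

\subsection{A doubling inequality}

We claim that there is a constant $K$ such that every $f\in\cK$ satisfies
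\begin{equation}\label{eq:doubling}
F(y)\le K\,F(x)\qquad\text{whenever }\|y\|\le2\|x\|.
\end{equation}
Let $S_j$ be the projection onto block $j$, and let $M=\dim V$. Then
$F(S_jx)\le F(x)$, while \eqref{eq:K} gives $F(Yx)\le\theta F(x)$.

For $x\ne0$, let $O_n(x)$ be the set of images of $x$ under products of at most $n$
of the matrices $Y$ and $S_j$. The spans of these sets increase strictly until they
become invariant under all these matrices. A subspace that is invariant under all
the $S_j$ has the form $\prod_jW_j$. Since $\cF$ is fully coupled, $O_M(x)$ spans
$V$. Products that map $x$ to a basis also map nearby vectors to bases, with locally
bounded inverse. By compactness of the unit sphere and by scaling, there is an
$\eta>0$ such that the convex hull of $\pm O_M(x)$ contains the ball of radius
$\eta\|x\|$ for every $x$. As $F$ is even and convex,
\begin{equation}\label{eq:small}
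F(y)\le\theta^MF(x)\qquad\text{whenever }\|y\|\le\eta\|x\|.
\end{equation}

Next, let $\Omega_0$ be the product of the Euclidean unit balls of the blocks, and
define
\[
\Omega_{n+1}=\prod_{j=1}^J\mathrm{conv}
\Big\{x^j:\ x\in\Omega_n\cup\bigcup_YY\Omega_n\Big\}.
\]
For $a>0$ and $x\in\Omega_{n+1}$, convexity gives
$f_j(ax^j)\le\theta\sup_{a\Omega_n}F$. Hence
\begin{equation}\label{eq:growth}
\sup_{a\Omega_n}F\le(J\theta)^n\sup_{a\Omega_0}F .
\end{equation}
The increasing union $\Omega=\bigcup_n\Omega_n$ is a product of symmetric convex
neighborhoods of zero, and $Y\Omega\subseteq\Omega$ for every type. If $\Omega$ were
bounded, the gauges of its factors would be norms satisfying
$\max_j\|(Yx)^j\|_{(j)}\le\max_{j\in\cI}\|x^j\|_{(j)}$. Then \eqref{eq:lp} would hold
for every $p$ with $\lambda(J\theta)^{1/p}$ in place of $\lambda$, and letting
$p\to\infty$ would give $\gamma(\cF)\le\lambda$. Therefore $\Omega$ is unbounded, and
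some $\Omega_n$ contains a point $y_0$ with $\|y_0\|\ge2\sqrt J/\eta^2$.

Given $x\ne0$, put $a=\eta\|x\|/\sqrt J$. The set $a\Omega_0$ lies in the ball of
radius $\eta\|x\|$, and $\eta\|ay_0\|\ge2\|x\|$. For $\|y\|\le2\|x\|$, inequalities
\eqref{eq:small} and \eqref{eq:growth} now yield
\[
F(y)\le\theta^MF(ay_0)\le\theta^{2M}(J\theta)^nF(x).
\]
This proves \eqref{eq:doubling}. Applying it repeatedly, from $x_0$ to $x$ and from
$x$ to $x_0$, we obtain $0<F(x)<\infty$ for all $x\ne0$.

\subsection{From convex functions to norms}

By the previous step, $\cK$ is a compact convex subset of the space of real-valued
tuples with the topology of pointwise convergence. The map
$f\mapsto f(2\,\cdot)/F(2x_0)$ is continuous and sends $\cK$ into itself, so it has
a fixed point $f$. Convexity gives $F(2x_0)\ge2$. Writing $F(2x_0)=2^p$, we have
$p\in[1,\infty)$ and $f_j(2u)=2^pf_j(u)$ for all $j$ and $u$.

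Finite convex functions are continuous, so we may define
\[
\bar f_j(u)=\int_1^2a^{-p}f_j(au)\,\frac{da}{a}.
\]
The function $a\mapsto a^{-p}f_j(au)$ is unchanged when $a$ is doubled. The integral
therefore has the same value over every interval $[t,2t]$, and a change of variable
gives $\bar f_j(tu)=t^p\bar f_j(u)$ for all $t>0$. In addition, $\bar f_j$ is even,
convex and positive away from zero. Hence $\|u\|_{(j)}=\bar f_j(u)^{1/p}$ is a norm,
being the gauge of the convex set $\{\bar f_j\le1\}$.

Finally, apply \eqref{eq:K} at $ax$, multiply by $a^{-p-1}$ and integrate over
$[1,2]$. The result is \eqref{eq:lp} for this exponent and these norms, which is the
desired contradiction.

\end{document}
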